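\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\Gamma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[Correlation Clustering and Ramsey Numbers]{Correlation Clustering, Weakly Negative Cycles and Ramsey Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In correlation clustering, the vertices of a signed graph are to be partitioned with as few disagreements as possible. The minimum number $\tau$ of disagreements is at least the maximum number $\nu$ of edge disjoint weakly negative cycles. Parsaei-Majd stated that $\tau=\nu$ whenever every three weakly negative cycles that pairwise share an edge have a common edge. We disprove this and determine how much the condition does give: among the signed graphs that satisfy it and have $\nu=k$, the largest value of $\tau$ is $2k-\Theta(\sqrt{k\log k})$. For every $k$, the Ramsey numbers $R(3,t)$ determine the second term within a factor of $2$. If, in addition, the positive edges form a forest, we express the maximum exactly in terms of these numbers. Finally, we prove that deciding whether $\tau=\nu$ is NP-complete even for signed graphs that satisfy the condition.
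\end{abstract}

\maketitle

\section{Introduction}

Pairwise judgements of similarity are rarely consistent, and \textit{correlation clustering} asks for a partition of the data that contradicts as few of them as possible. The input is a \textit{signed graph} $\g=(G,\sigma)$, where $G=(V,E)$ is a finite simple graph and $\sigma:E\rightarrow\{-1,+1\}$. The spanning subgraph formed by the positive edges is denoted by $\g^{+}$. A \textit{disagreement} of a partition of $V$ is a negative edge inside a part or a positive edge between two parts, and $\tau(\g)$ is the least number of disagreements of a partition. A cycle is \textit{weakly negative} if exactly one of its edges is negative, and $\nu(\g)$ is the largest number of edge disjoint weakly negative cycles. Every such cycle contains a disagreement, so $\nu(\g)\leqslant\tau(\g)$.

Let us recall what is known about this lower bound. Bansal, Blum and Chawla \cite{BBC} used edge disjoint weakly negative triangles to obtain a constant factor approximation for complete graphs. Demaine et al. \cite{DEFI} showed that the problem for general graphs is equivalent to minimum multicut, and in that language $\nu$ is the value of a maximum integral multiflow. Garg, Vazirani and Yannakakis \cite{GVY} proved that in a tree the minimum multicut is at most twice the maximum integral multiflow. Their grid example shows that, in general, $\tau$ is not bounded by any function of $\nu$. Cornaz \cite{Cornaz} proved that $\tau=\nu$ if $G$ is series-parallel, and Lange \cite{Lange} studied the signed graphs for which the fractional version of the bound is exact for all edge weights. Gottstein, Parsaei-Majd and Zaslavsky \cite{GPZ} described the signed graphs whose weakly negative cycles are pairwise edge disjoint; these also have $\tau=\nu$.

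Two cycles are \textit{adjacent} if they share an edge. Parsaei-Majd \cite{PM} considered the following condition.

\medskip
\noindent\textbf{Triple condition:} every three pairwise adjacent weakly negative cycles have a common edge.
\medskip

\noindent Theorem 2.7 of \cite{PM} states that this condition is equivalent to $\tau=\nu$. Both implications fail on small graphs, see Example \ref{ex:small}. This leaves the question of the best bound on $\tau$ that the condition implies.

In this paper, we answer that question up to the constant in the second order term. Let $F(k)$ be the supremum of $\tau(\g)$ over the signed graphs that satisfy the triple condition and have $\nu(\g)=k$. Let $a(n)$ be the smallest independence number of a triangle-free graph on $n$ vertices, so that $a(n)\geqslant t$ if and only if $n\geqslant R(3,t)$. Our main result, Theorem \ref{thm:main}, is
$$2k+1-a(2k+1)\ \leqslant\ F(k)\ \leqslant\ 2k-a(k).$$
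It follows that $F(k)=2k-\Theta(\sqrt{k\log k})$. If $\g^{+}$ is also required to be a forest, we show in Theorem \ref{thm:forest} that the maximum is exactly
$$f(k)=\max\Big\{\sum_i \big(2k_i+1-a(2k_i+1)\big)\ :\ k_i\in\mathbb{Z}_{\geqslant0},\ \sum_i k_i=k\Big\}.$$
Finally, Theorem \ref{thm:np} shows that deciding whether $\tau=\nu$ is NP-complete under the triple condition.

The examples for the lower bound come from the known correspondence between multicuts in stars and vertex covers \cite{GVY}. For unsigned graphs, Gy\'arf\'as, Seb\H{o} and Trotignon \cite{GST} combined matching theory with the numbers $R(3,t)$ in a similar way. Most of our work goes into showing that no signed graph satisfying the triple condition is much worse than these examples. We reduce the problem to a tree with capacities, and then improve the bound of \cite{GVY} on the resulting trees by an exchange argument.

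We use the following two known results.

\begin{thm}[{\cite{Davis}}]\label{thm:davis}
A signed graph has a partition without disagreements if and only if it has no weakly negative cycle.
\end{thm}

A \textit{cover} of $\g$ is a set of edges that meets every weakly negative cycle. By Theorem \ref{thm:davis}, $\tau(\g)$ is the smallest size of a cover.

\begin{thm}[{\cite{Shearer,HHKP}}]\label{thm:ramsey}
As $n\rightarrow\infty$,
$$\big(1/\sqrt2-o(1)\big)\sqrt{n\ln n}\ \leqslant\ a(n)\ \leqslant\ \big(1+o(1)\big)\sqrt{n\ln n}.$$
\end{thm}

The order of magnitude in Theorem \ref{thm:ramsey} was first found in \cite{AKS,Kim}. Note that $a(0)=0$, $a(1)=1$, $a$ is nondecreasing, and $a(m+n)\leqslant a(m)+a(n)$. Hence $n-a(n)$ is nondecreasing. Also, $f(0)=0$, $f(1)=1$ and $f(k)+f(l)\leqslant f(k+l)$, so $f$ is strictly increasing.

\section{A construction and an upper bound}

We begin with the signed graphs that give the lower bound.

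\medskip
\textbf{Cone Construction:} Let $H$ be an unsigned graph. Its \textit{cone} $\widehat H$ is obtained as follows:
\begin{itemize}
\item[(1).] Make every edge of $H$ negative.
\item[(2).] Add a new vertex $u$, and join it to every vertex of $H$ by a positive edge.
\end{itemize}

The weakly negative cycles of $\widehat H$ are the triangles $uxy$ with $xy\in E(H)$. Several of them have a common edge exactly when the corresponding edges of $H$ have a common vertex. So $\widehat H$ satisfies the triple condition if and only if $H$ is triangle-free, and $\nu(\widehat H)$ is the matching number of $H$. In a cover, a negative edge $xy$ can be replaced by $ux$, so $\tau(\widehat H)$ is the vertex cover number of $H$.

\begin{exmp}\label{ex:small}
The cone of a $5$-cycle, one of the odd flow-stars in \cite{Lange}, satisfies the triple condition and has $\nu=2$ and $\tau=3$. The cone of a triangle with one pendant edge violates the condition and has $\nu=\tau=2$. Thus the condition is neither sufficient nor necessary for equality.
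\end{exmp}

\begin{lem}\label{lem:graphs}
The largest vertex cover number of a triangle-free graph with matching number $k$ is $f(k)$.
\end{lem}
\begin{proof}
Let $H$ be such a graph. By the Tutte--Berge formula, there is a vertex set $U$ with $k=|U|+\sum_i k_i$, where $k_i=\lfloor n_i/2\rfloor$ and $n_1,n_2,\ldots$ are the orders of the components of $H-U$. The $i$th component has a vertex cover of size at most
$$n_i-a(n_i)\leqslant 2k_i+1-a(2k_i+1)\leqslant f(k_i).$$
So $H$ has a vertex cover of size at most $|U|f(1)+\sum_i f(k_i)\leqslant f(k)$.

Conversely, choose numbers $k_i$ that attain $f(k)$. Take the disjoint union of triangle-free graphs of orders $2k_i+1$ and independence numbers $a(2k_i+1)$. Its vertex cover number is $f(k)$ and its matching number is at most $k$. Since $f$ is strictly increasing, the first part shows that the matching number is exactly $k$.
\end{proof}

The next lemmas lead to the upper bounds. Every block of $\g^{+}$ that has an edge is a bridge or is $2$-connected. Let $d$ be a negative edge whose ends lie in one component of $\g^{+}$. All positive paths between these ends run through the same sequence of blocks, and we say that $d$ \textit{uses} these blocks. The paths enter and leave such a block $K$ at the same two vertices, which we call the \textit{gates} of $d$ in $K$. Any choice of a path between the gates in each used block gives a weakly negative cycle through $d$.

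\begin{lem}\label{lem:two}
Let $\g$ satisfy the triple condition. Suppose that two distinct negative edges $d$ and $d'$ use a common $2$-connected block $K$ but no common bridge. Then they have the same gates in $K$, and they use no other common block.
\end{lem}
\begin{proof}
In each $2$-connected block used by $d$, choose a cycle through the two gates, and split it at the gates into two halves. This gives two weakly negative cycles $C_1$ and $C_2$ whose only common edges are $d$ and the bridges used by $d$. No weakly negative cycle through $d'$ contains one of these edges. By the triple condition, no such cycle is adjacent to both $C_1$ and $C_2$, however the choices were made.

Let $s,t$ be the gates of $d$ in $K$, let $s',t'$ be those of $d'$, and suppose that $t'\notin\{s,t\}$. Let $W$ be the component of $K-\{s,t\}$ containing $t'$. There is a cycle $Z$ of $K$ through $s$ and $t$ that meets $W$. Indeed, if a cycle through $s$ and $t$ misses $W$, we can replace one of its halves by a path through $W$, because both $s$ and $t$ have neighbors in $W$.

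By Menger's theorem, there are two disjoint paths, possibly trivial, from $\{s',t'\}$ to $Z$, each meeting $Z$ only in its last vertex. We may assume that one of them ends outside $\{s,t\}$. Otherwise, take a shortest path in $W$ from their union to $Z$, and redirect one of them along it. The end outside $\{s,t\}$ is an inner vertex of one half of $Z$. Both arcs of $Z$ between the two ends then contain an edge of that half, and one of the arcs also contains an edge of the other half. So some $s'$--$t'$ path in $K$ shares an edge with each half of $Z$, contrary to the first paragraph. Hence the gates are the same.

A second common block $K'$ would be $2$-connected, so the gates would agree there too. A weakly negative cycle through $d'$ could then follow $C_1$ in $K$ and $C_2$ in $K'$, which is again impossible.
\end{proof}

Call $\g$ \textit{critical} if deleting any edge decreases $\tau$.

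\begin{lem}\label{lem:gates}
Let $\g$ be critical and satisfy the triple condition. Then all negative edges that use a given block $K$ have the same gates in $K$.
\end{lem}
\begin{proof}
Suppose that $d$ and $d'$ have different pairs of gates in $K$. Then $K$ is $2$-connected. Distinct vertices of $K$ lie in distinct components of $\g^{+}-E(K)$. We say that an edge is \textit{beyond} $s\in V(K)$ if it lies in the component of $s$. By Lemma \ref{lem:two}, two negative edges with different pairs of gates use a common bridge, and this bridge is beyond their only common gate. They use the same blocks between $K$ and that bridge, so the first bridge that they use beyond the common gate is the same.

Thus we may denote the gates of $d$ and $d'$ by $\{s,t\}$ and $\{s,t'\}$, and their common first bridge beyond $s$ by $b$. Let $d''$ be any negative edge using $K$. If $s$ is a gate of $d''$, then $d''$ uses $b$, because its pair of gates differs from that of $d$ or that of $d'$.

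If $s$ is not a gate of $d''$, then $d''$ shares a gate and a bridge with each of $d$ and $d'$, and its gates are $\{t,t'\}$. Take a spanning tree of the component of $\g^{+}$ containing $K$. The fundamental cycles of $d,d',d''$ are weakly negative and pairwise adjacent. They have no common edge outside $K$, since there is no common gate. They have none in $K$, since the three tree paths joining $s,t,t'$ in pairs have no common edge. So this case contradicts the triple condition.

Therefore, every weakly negative cycle with an edge in $K$ contains $b$. Let $e\in E(K)$, and let $U$ be a smallest cover of $\g-e$. If $U$ has an edge in $K$, then $(U\setminus E(K))\cup\{b\}$ covers $\g$. If not, then $U$ itself covers $\g$, because a weakly negative cycle avoiding $U$ could be rerouted inside the connected graph $K-e$. In both cases $\tau(\g)\leqslant\tau(\g-e)$, a contradiction.
\end{proof}

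We now pass to trees. A \textit{tree system} consists of a tree $T$, positive integer capacities $c(e)$ on its edges, and a set $\D$ of paths of $T$, each with at least one edge. An edge of capacity $1$ is a \textit{unit edge}. A \textit{packing} is a multiset of members of $\D$ that uses each edge $e$ at most $c(e)$ times. A \textit{cover} is a set of edges that meets every member of $\D$. We write $\nu(\D)$ for the largest size of a packing and $\tau(\D)$ for the smallest total capacity of a cover. Consider the following properties:
\begin{itemize}
\item[(A).] There are no three edges at one vertex such that each two of them lie on a common member of $\D$.
\item[(B).] If two distinct edges lie on a member of $\D$, then all members of $\D$ containing both have a common unit edge.
\end{itemize}

We will twice use a simple observation:
\begin{itemize}
\item[($*$)] If any two members of a family of ordered pairs agree in some coordinate, then one coordinate is constant on the family.
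\end{itemize}
Indeed, if two members differ in the first coordinate, they are $(x,y)$ and $(x',y)$, and every other member must have second coordinate $y$.

\begin{lem}\label{lem:reduce}
Let $\g$ satisfy the triple condition. There is a tree system with properties \textup{(A)} and \textup{(B)} such that $\tau(\g)\leqslant\tau(\D)$ and $\nu(\D)\leqslant\nu(\g)$. If $\g^{+}$ is a forest, all capacities can be taken to be $1$.
\end{lem}
\begin{proof}
Deleting edges preserves the hypotheses and does not increase $\nu$. So we may replace $\g$ by a critical subgraph with the same value of $\tau$. Then every block $K$ of $\g^{+}$ with an edge is used, and by Lemma \ref{lem:gates} it has a single pair of gates. Replace $K$ by one edge between its gates, whose capacity is the largest number of edge disjoint paths between them in $K$. This is a unit edge exactly when $K$ is a bridge. The resulting graph is a forest.

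For each negative edge $d$, attach a new pendant unit edge at each end of $d$, and let $Q_d$ be the path that begins and ends with these two edges. Let $\D$ consist of the paths $Q_d$. Join the components by further unit edges to obtain a tree $T$.

A packing contains each $Q_d$ at most once, and its members can be given edge disjoint routes in each block. Hence $\nu(\D)\leqslant\nu(\g)$. In a cover of $\D$, replace each pendant edge that we attached by its negative edge, and each edge coming from a block by a minimum cut between the gates. By Menger's theorem, this shows that $\tau(\g)\leqslant\tau(\D)$.

If (A) fails, three members of $\D$ pairwise share an edge and have no common edge. Fix one route in each block. The three corresponding weakly negative cycles then violate the triple condition.

For (B), let $e$ and $g$ be distinct edges on a member of $\D$, and let $L$ be the shortest path of $T$ containing both. If $L$ has a unit edge, we are done. Otherwise $e$ and $g$ come from $2$-connected blocks, so by Lemma \ref{lem:two} any two members of $\D$ containing $L$ share a unit edge. Each of these members has a first unit edge on each side of $L$. Two members that share a unit edge on one side have the same first unit edge on that side. Now (B) follows from ($*$).
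\end{proof}

\begin{lem}\label{lem:unit}
If a tree system has property \textup{(A)} and all its capacities are $1$, then $\tau(\D)\leqslant f(\nu(\D))$.
\end{lem}
\begin{proof}
We use induction on the number of edges of $T$. First let $T$ be a star. Form a graph $H$ on the vertex set $E(T)$ whose edges are the two-edge members of $\D$. For each one-edge member, attach a new pendant edge to the corresponding vertex of $H$. By (A), $H$ is triangle-free. Its matching number is $\nu(\D)$ and its vertex cover number is $\tau(\D)$, so Lemma \ref{lem:graphs} applies.

Otherwise, let $p$ be an edge with neither end a leaf, and let $T_1,T_2$ be the components of $T-p$. Let $\D_i$ consist of the members of $\D$ inside $T_i$, and put $\nu_i=\nu(\D_i)$. For $Q\in\D$ containing $p$, let $Q_i$ be its part in $T_i+p$. Say that $Q$ is \textit{blocked on side $i$} if $\nu(\D_i\cup\{Q_i\})=\nu_i$.

If some $Q$ through $p$ is blocked on neither side, then $\nu(\D)\geqslant\nu_1+\nu_2+1$. Taking $p$ together with covers of $\D_1$ and $\D_2$, we get
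$$\tau(\D)\leqslant 1+f(\nu_1)+f(\nu_2)\leqslant f(\nu(\D)).$$
In the remaining case, let $\D_i'$ be $\D_i$ together with the paths $Q_i$ for all $Q$ blocked on side $i$. A packing contains at most one of the added paths, since all of them contain $p$. Thus $\nu(\D_i')=\nu_i$. The tree $T_i+p$ is smaller than $T$, and $\D_i'$ has property (A). Covers of $\D_1'$ and $\D_2'$ together cover $\D$, so $\tau(\D)\leqslant f(\nu_1)+f(\nu_2)\leqslant f(\nu(\D))$.
\end{proof}

This induction breaks down when $c(p)\geqslant2$, because two blocked paths together may enlarge a packing. The next lemma deals with such capacities. Its first step is a version of the bottom-up packing and top-down choice of a cover in \cite{GVY}. The remaining steps make that cover cheaper.

\begin{lem}\label{lem:tree}
If a tree system has properties \textup{(A)} and \textup{(B)}, then
$$\tau(\D)\leqslant 2\nu(\D)-a(\nu(\D)).$$
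\end{lem}
\begin{proof}
Root $T$, with the root drawn highest, and number the vertices so that every vertex has a smaller number than its parent. The \textit{top} of a path is its highest vertex, and its \textit{time} is the number of its top. The top divides the path into one or two \textit{legs}. Choose a packing $\PP$ for which $(n_1,n_2,\ldots)$ is lexicographically largest, where $n_i$ is the number of members of time $i$. Members of $\PP$ are always counted with multiplicity. Put $k=|\PP|$. Since $k\leqslant\nu(\D)$, it is enough to find a cover of capacity at most $2k-a(k)$.

\medskip
\textit{Step (1): a first cover.}
Call an edge $e$ \textit{full} if $\PP$ uses it $c(e)$ times. The \textit{stem} $S(e)$ of a full edge is the longest path that starts with $e$, runs upwards, and is contained in a member of $\PP$. If $e'$ is a full edge of $S(e)$, then $S(e')$ reaches at least as high as $S(e)$, because a member of $\PP$ containing $S(e)$ passes through $e'$.

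Every $Q\in\D$ contains a stem. To see this, consider the members of $\PP$ whose time is at most that of $Q$. By the choice of $\PP$, adding $Q$ to them does not give a packing. So they use some edge $e$ of $Q$ exactly $c(e)$ times. Then $e$ is full, and no member of $\PP$ through $e$ goes higher than the top of $Q$. Hence $S(e)\subseteq Q$.

Start with $M=\emptyset$ and go through the full edges from the root downwards. Put $e$ into $M$ if $S(e)$ does not yet contain an edge of $M$. The final set $M$ meets every stem, so it is a cover. A leg of a member of $\PP$ cannot contain two edges of $M$, since the higher one would lie in the stem of the lower one. Let $j$ be the number of members of $\PP$ with two edges in $M$. All edges of $M$ are full, so
\begin{equation}\label{eq:M}
c(M)=k+j.
\end{equation}

\medskip
\textit{Step (2): the cost of replacing an edge of $M$.}
Call $Q\in\D$ \textit{private to $g$} if $g$ is its only edge in $M$. Every stem inside such a path contains $g$. So the full edges $e$ with $S(e)\subseteq Q$ all lie on one leg of $Q$, at or below $g$. Let $e(Q)$ be the lowest of them.

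Say that $P\in\PP$ is \textit{tied to $g\in M$} if $P$ contains both $g$ and $e(Q)$ for some $Q$ private to $g$. Let $m(g)$ be the number of members tied to $g$; thus $m(g)\leqslant c(g)$. We claim that the paths private to $g$ can be covered by a set $N_g$ of capacity at most $m(g)$.

If $e(Q)=g$ for one of these paths, then $m(g)=c(g)$ and we take $N_g=\{g\}$. Otherwise, among the edges $e(Q)$ with $Q$ private to $g$, let $e_1,\ldots,e_r$ be those that lie below no other one. Every path private to $g$ contains $g$ and some $e_i$. By (B), these paths can be covered by at most $r$ unit edges. Since $g\in S(e_i)$, some $P_i\in\PP$ contains $e_i$ and $g$, and so is tied to $g$. The $P_i$ are distinct, because a path through $g$ contains at most one of $e_1,\ldots,e_r$. Hence $r\leqslant m(g)$, which proves the claim.

\medskip
\textit{Step (3): no member of $\PP$ is tied to two edges.}
Suppose that $P\in\PP$ is tied to distinct edges $g$ and $g'$. Let $Q$ and $Q'$ be private to $g$ and $g'$, respectively, with $e(Q)$ and $e(Q')$ on $P$. The edges $g$ and $g'$ lie on different legs of $P$. Let $v$ be the top of $P$, and let $p$ and $p'$ be the respective edges of these legs at $v$.

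The stem of $e(Q)$ reaches $v$, so $Q$ contains the part of $P$ from $e(Q)$ up to $v$. In particular $p\in Q$, and likewise $p'\in Q'$. By (A), the paths $Q$ and $Q'$ share no edge at $v$ other than possibly $p$ and $p'$. So they do not both continue above $v$. By symmetry, assume that the top of $Q'$ is $v$. Let $u$ be the top of $Q$; it is $v$ or an ancestor of $v$.

Every common edge of $Q$ and $Q'$ lies on $P$. Indeed, such an edge is in the branch of $p$ or of $p'$ at $v$. In the branch of $p$, the path $Q$ follows $P$ from $v$ down through $g$, while $Q'$ does not contain $g$. The branch of $p'$ is symmetric.

Let $\PP_0$ consist of the members of $\PP$ whose time is at most that of $Q$. It contains $P$. Let $\PP_1$ be obtained from $\PP_0$ by removing one copy of $P$ and adding $Q$ and $Q'$. By the previous paragraph, the load of each edge grows by at most $1$. We show that it does not grow on an edge $e$ of $Q\cup Q'$ that $\PP_0$ uses $c(e)$ times. Such an edge is full, and its stem does not go above $u$.

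\smallskip
Case (1): $e\in Q$. Then $S(e)\subseteq Q$, so $e$ lies between $e(Q)$ and $g$, inclusive. Thus $e\in P$. Also $e\notin Q'$, since $Q'$ contains $v$ but not $g$. The load of $e$ is unchanged.

\smallskip
Case (2): $e\in Q'$ and $e\notin Q$. The path from $v$ up to $u$ lies in $Q$ and avoids $g$, so it has no edge of $M$. Therefore $S(e)$ meets $M$ between $e$ and $v$, that is, inside $Q'$. It follows that $g'\in S(e)$. If $e$ were strictly below $e(Q')$, then $e(Q')$ would lie in $S(e)$. In that case $S(e)$ would reach no higher than $S(e(Q'))$, and so $S(e)\subseteq Q'$, contrary to the choice of $e(Q')$. Thus $e$ lies between $e(Q')$ and $g'$, inclusive. So $e\in P$, and again the load is unchanged.

\smallskip
Hence $\PP_1$ is a packing. Since $P$ and $Q'$ have the same time, $\PP_1$ has as many members as $\PP$ at every time before that of $Q$, and one more at the time of $Q$. This contradicts the choice of $\PP$. We conclude that $\sum_{g\in M}m(g)\leqslant k$. Put $w(g)=c(g)-m(g)\geqslant 0$. By \eqref{eq:M},
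\begin{equation}\label{eq:w}
\sum_{g\in M}w(g)\geqslant j.
\end{equation}

\medskip
\textit{Step (4): replacing many edges at once.}
Define a graph $J$ with vertex set $M$. For every member of $\D$ that has at least two edges in $M$, choose two of them with no edge of $M$ between them, and make them adjacent in $J$.

The graph $J$ is triangle-free. Indeed, suppose that $g_1,g_2,g_3$ are pairwise adjacent. None of them lies between the other two in $T$. So the smallest subtree containing them is a subdivision of $K_{1,3}$ with pendant edges $g_1,g_2,g_3$. The three edges at its center violate (A).

Replace each vertex $g$ of $J$ by $w(g)$ nonadjacent copies, and join copies of adjacent vertices. The new graph is triangle-free, and by \eqref{eq:w} it has at least $j$ vertices. So $J$ has an independent set $I$ with $\sum_{g\in I}w(g)\geqslant a(j)$. Consider
$$M'=(M\setminus I)\cup\bigcup_{g\in I}N_g.$$
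A path private to $g$ meets $M'$ in $g$ or in $N_g$. Every other member of $\D$ contains two edges that are adjacent in $J$, and one of them is outside $I$. So $M'$ is a cover. Since $j\leqslant k$ and $n-a(n)$ is nondecreasing,
$$c(M')\leqslant c(M)-\sum_{g\in I}w(g)\leqslant k+j-a(j)\leqslant 2k-a(k).$$
This completes the proof.
\end{proof}

\begin{thm}\label{thm:forest}
Let $\g$ satisfy the triple condition, and let $\g^{+}$ be a forest. Then $\tau(\g)\leqslant f(\nu(\g))$. For every $k\geqslant1$, equality holds for some such signed graph with $\nu(\g)=k$.
\end{thm}
\begin{proof}
The inequality follows from Lemmas \ref{lem:reduce} and \ref{lem:unit}. For equality, take the cone of an extremal graph from Lemma \ref{lem:graphs}.
\end{proof}

\begin{thm}\label{thm:main}
Every signed graph $\g$ that satisfies the triple condition has
$$\tau(\g)\leqslant2\nu(\g)-a(\nu(\g)).$$
For every $k\geqslant1$,
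$$a(k)\ \leqslant\ 2k-F(k)\ \leqslant\ a(2k+1)-1\ \leqslant\ 2a(k).$$
In particular, as $k\rightarrow\infty$,
$$\big(1/\sqrt2-o(1)\big)\sqrt{k\ln k}\ \leqslant\ 2k-F(k)\ \leqslant\ \big(\sqrt2+o(1)\big)\sqrt{k\ln k}.$$
\end{thm}
\begin{proof}
The first statement follows from Lemmas \ref{lem:reduce} and \ref{lem:tree}, because $2n-a(n)$ is increasing. It gives $a(k)\leqslant 2k-F(k)$. By Theorem \ref{thm:forest}, $F(k)\geqslant f(k)\geqslant2k+1-a(2k+1)$. Also $a(2k+1)\leqslant2a(k)+a(1)$. The last statement now follows from Theorem \ref{thm:ramsey}.
\end{proof}

\begin{rem}\label{rem:values}
For $t=2,\ldots,8$, the values of $R(3,t)$ are $3,6,9,14,18,23,28$, see \cite{Rad}. So for $k=1,\ldots,13$, the values of $2k+1-a(2k+1)$ are
$$1,\ 3,\ 4,\ 5,\ 7,\ 9,\ 10,\ 12,\ 13,\ 15,\ 16,\ 18,\ 20.$$
Hence $f(k)=\lfloor3k/2\rfloor$ for $k\leqslant12$, and $f(13)=20$. In the class of Theorem \ref{thm:forest}, the ratio $\tau/\nu$ therefore first exceeds $3/2$ at $\nu=13$, although its supremum is $2$. Also, $f(k)=2k-a(k)$ for $k=1,2,3,4,6$. For these $k$ we get $F(k)=1,3,4,6,9$, respectively.
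\end{rem}

\begin{rem}
Requiring equality on the union of any bounded number of weakly negative cycles does not lower the factor $2$. For all $r\geqslant3$ and $\varepsilon>0$, Erd\H{o}s \cite{Erdos} found a graph $H$ with no cycle of length at most $r$ and with independence number at most $\varepsilon|V(H)|$. The union of any $r$ weakly negative cycles of $\widehat H$ is the cone of a forest, so it has $\tau=\nu$ by K\H{o}nig's theorem. However, $\tau(\widehat H)\geqslant(1-\varepsilon)|V(H)|\geqslant2(1-\varepsilon)\nu(\widehat H)$.
\end{rem}

One may still ask which signed graphs satisfying the triple condition have $\tau=\nu$. The following reduction adapts the one used in \cite{GVY} for integral multiflows in trees.

\begin{thm}\label{thm:np}
Deciding whether $\tau(\g)=\nu(\g)$ is NP-complete, even for signed graphs that satisfy the triple condition.
\end{thm}
\begin{proof}
A cover and a family of edge disjoint weakly negative cycles of the same size certify equality. For hardness we use $3$-dimensional matching \cite{Karp}. We are given disjoint sets $X,Y,Z$ of size $q$ and $r$ triples in $X\times Y\times Z$, and we ask whether $q$ of the triples are disjoint. By linear programming, we can test whether there are weights $\varphi_t\geqslant0$ on the triples that sum to $1$ at every element. If there are none, the answer is no, and we output the cone of a $5$-cycle. So assume that such weights exist.

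Take a vertex $u$ and join it to each element of $Y\cup Z$ by a positive edge, called a \textit{spoke}. For each $x\in X$, add a positive triangle $uxx'$ with a new vertex $x'$. We call $xu$ and $xx'u$ the two \textit{routes} of $x$. For each triple $t=(x,y,z)$, add vertices $t_1,t_2,t_3,t_4$, join them to $x$ by positive edges, and add the path $yt_1t_2t_3t_4z$ with all edges negative. This defines $\g$.

The weakly negative cycles are the triangles $xt_it_{i+1}$ and the \textit{long} cycles. A long cycle consists of a path $uyt_1x$ or $uzt_4x$ and a route of $x$. Two long cycles are adjacent exactly when they have the same spoke or the same route. By ($*$), three pairwise adjacent long cycles have a common edge. Any other three pairwise adjacent weakly negative cycles are the three through an edge $xt_1$, or the three through an edge $xt_4$. So the triple condition holds.

The spokes $uy$ with $y\in Y$, together with the edges $xt_2$ and $xt_4$ for all triples, form a cover of size $2r+q$. For each triple $t$, give weight $\varphi_t$ to the triangle $xt_2t_3$, to the long cycle through $t_1$ with route $xu$, and to the long cycle through $t_4$ with route $xx'u$. Give weight $1-\varphi_t$ to $xt_1t_2$ and to $xt_3t_4$. Each edge receives total weight at most $1$, and the weights sum to $\sum_t(2+\varphi_t)=2r+q$. Therefore $\tau(\g)=2r+q$.

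If there are $q$ disjoint triples, we can take all $\varphi_t\in\{0,1\}$, and then $\nu(\g)=2r+q$. Conversely, suppose that there are $2r+q$ edge disjoint weakly negative cycles. Weakly negative cycles through consecutive edges of $yt_1t_2t_3t_4z$ are adjacent. So each triple contributes at most three cycles, and at least $q$ triples contribute exactly three. Such a triple uses the first, third and fifth edges of its path. It therefore occupies the spokes $uy$ and $uz$ and both routes of $x$. Hence these triples are disjoint.
\end{proof}

\section{Conclusion}

The triple condition does not make the number of edge disjoint weakly negative cycles equal to the minimum number of disagreements. It guarantees $\tau\leqslant2\nu-a(\nu)$, and cones of Ramsey graphs show that both the factor $2$ and the order $\sqrt{\nu\log\nu}$ of the second term are best possible, see Theorem \ref{thm:main}. When the positive edges also form a forest, these cones and the cones of disjoint unions of Ramsey graphs give the exact maximum, see Theorem \ref{thm:forest}. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no condition that can be tested in polynomial time characterizes $\tau=\nu$, even among the signed graphs satisfying the triple condition, see Theorem \ref{thm:np}.

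We have not determined the constant in the second term. Our asymptotic bounds differ by a factor of $2$. One factor $\sqrt2$ is the gap between the bounds on $R(3,t)$, and the other comes from comparing $a(k)$ with $a(2k+1)$. The second factor would disappear if $F(k)=f(k)$ for all $k$, that is, if cycles of positive edges never produce a larger gap than forests do. By Remark \ref{rem:values}, the first undecided case is whether $F(5)$ is $7$ or $8$.

\end{document}
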